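# Thin Channels in the Topology Optimization of Stokes Flows: An Interior John Condition for Optimal Fluid Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero–one problem of minimizing the power dissipated by a Stokes flow in dimension $d\ge2$, with prescribed non-zero boundary velocities, no body forces, and a bound on the fluid volume. We prove that every optimal fluid domain satisfies an interior John condition on compact subsets of the control volume. That is, below a positive length scale, which depends on the solution and on the compact set, every channel widens at a linear rate that depends only on $d$.

Consequently, on such compact sets the fluid has finitely many components, the velocity is non-degenerate at every point of the wall, and the wall has dimension less than $d$. We also show that the pressure is at most logarithmically singular there. The boundary velocity is an arbitrary compatible element of $H^{1/2}$, and the same conclusions hold for all local minimizers of the divergence-free Alt–Caffarelli functional.

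**Key Words.** Topology optimization, Stokes flow, Free boundary, John domain, Branched transport.

**AMS Classification.** 49Q10, 35R35, 76D07, 76D55.

## 1. Introduction

Topology optimization of Stokes flows was introduced by Borrvall and Petersson [BP] as a problem of distributing porous material. Evgrafov [Ev] proved that the corresponding problem with pure solid and pure fluid has solutions, without any filter or perimeter penalty. The optimal design obtained in this way is a measurable set. Its interpretation as a flow domain with a square integrable pressure is made in [Ev, Section 2.2] under the assumption that the set is regular enough. The existence theorem does not exclude infinitely many ever thinner channels in the interior, or a wall of positive volume.

The problem is a divergence-free version of the free boundary problem of Alt and Caffarelli [AC]. The theory of the latter rests on two estimates: the solution grows at most linearly away from the free boundary, and at least linearly. For Stokes flows the upper estimate was recently proved by De Philippis, Hirsch, and Nahon [DHN]. They also prove the lower estimate for unconstrained elliptic systems, and observe that its usual uniform version fails for a class of functionals containing the stream function form of the planar Stokes problem. Lamboley and Nahon [LN] describe the free boundary of a related planar fourth-order problem in detail. Their setting corresponds to a solid lying in one level set of the stream function, so that no channel between two walls carries a net flux.

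Such channels are the essential difficulty. A thin channel cannot be removed by a cut-off, because its flux has to go somewhere, and arbitrarily thin channels can be optimal (Example 2.2). The question is whether they can accumulate within a single optimal design.

We show that, in the absence of body forces, they cannot accumulate in the interior of the control volume. For every compact subset $K$ there is $r_0>0$, depending also on the solution, such that each fluid point of $K$ starts a curve of length $r_0$ whose distance from the solid at arclength $t$ is at least $c(d)t$ (Theorem 5.4). This interior John condition is stronger than a density estimate. It is the local form of the hypothesis under which the divergence equation, and with it the Stokes problem, is solved on rough domains [ADM]. It yields the missing lower growth estimate and the other properties listed in the abstract. To our knowledge these were not known for general boundary data, even for $d=2$.

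Several ideas are borrowed from branched transport. They are the dyadic irrigation of a measure [Xi1], the rerouting of small fluxes through large ones [Xi2], [BCM], and the control of a potential by the insertion of new branches [Sa]. No network structure is available in our problem, and we use the pressure to recognize and count channels instead.

The paper is organized as follows. Section 2 reduces the volume constraint to a local condition and collects the basic estimates. Section 3 bounds the volume of long thin channels. In Section 4 we count the channels and bound the pressure. The John condition is proved in Section 5, and its consequences are drawn in Section 6. Section 7 lists some remaining questions.

## 2. Prerequisites

### 2.1. *Notation*

Vector fields are printed in bold, $|\cdot|$ is Lebesgue measure, and $B_r=B(0,r)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. Constants $C_u$ may also depend on the flow and its pressure.

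Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a bounded connected Lipschitz domain. Let $0<\gamma<1$, and let $\mathbf g\in H^{1/2}(\partial\Omega)$ satisfy $\mathbf g\ne0$ and $\int_{\partial\Omega}\mathbf g\cdot\mathbf n=0$. Without body forces, the zero–one problem of [Ev] is

$$
\min\Big\{\mathcal J(\mathbf u)=\int_\Omega|\nabla\mathbf u|^2\ :\ \operatorname{div}\mathbf u=0,\ \ \operatorname{tr}\mathbf u=\mathbf g,\ \ |\{\mathbf u\ne0\}|\le\gamma|\Omega|\Big\}.\tag{1}
$$

It has solutions by [Ev, Theorem 4.1], whose proof does not depend on the dimension. We define the *solid*, the *fluid domain*, and the *local width* by

$$
S=\{x\in\Omega:\ |B(x,r)\cap\{\mathbf u=0\}|>0\ \text{ for all } r>0\},\qquad W=\Omega\setminus S,\qquad \delta=\operatorname{dist}(\cdot,S).
$$

The set $W$ is open, and $\mathbf u\neq0$ a.e. in $W$.

**Definition 2.1.** A divergence-free field $\mathbf u\in H^1_{\rm loc}(\Omega)$ is *locally optimal with price* $\lambda>0$ if $-\Delta\mathbf u+\nabla p=0$ in $W$ for some pressure $p$, and every point of $\Omega$ is the centre of a ball $U\Subset\Omega$ such that

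$$
\int_U|\nabla\mathbf u|^2\le\int_U|\nabla(\mathbf u+\mathbf v)|^2+2\lambda m_+-\tfrac12\lambda m_-\tag{2}
$$

for all divergence-free $\mathbf v\in H^1_0(U)$. Here $m_\pm$ are the positive and negative parts of $m=|U\cap\{\mathbf u+\mathbf v\ne0\}|-|U\cap\{\mathbf u\ne0\}|$.

Local minimizers of $\int|\nabla\mathbf u|^2+\lambda|\{\mathbf u\ne0\}|$ among divergence-free fields are locally optimal. We shall see that the solutions of (1) are as well.

**Example 2.2** (Thin Pipes). Let $\Omega=\{|x_1|<1,\ |x'|<1\}$ and $0<s<1$. Put $\mathbf u=(2s)^{-1}(s^2-|x'|^2)_+\mathbf e_1$, $\mathbf g=\operatorname{tr}\mathbf u$, and $\gamma=s^{d-1}$. Every competitor has the same flux $F$ through almost every cross-section. If its fluid occupies the area $\mathcal A(x_1)$ of that section, then by Saint-Venant's inequality it dissipates there at least $c_dF^2\mathcal A(x_1)^{-(d+1)/(d-1)}$, with equality for $\mathbf u$. By Jensen's inequality, $\mathbf u$ solves (1).

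Here $|\nabla\mathbf u|\le1$, whereas $\delta\le s$ and $|\nabla p|=(d-1)/s$. Hence the length scale in the John condition, and the additive constant in the pressure bound, must depend on the solution.

We use two standard modifications of a flow. The *Stokes replacement* $\mathbf u_B$ solves the Stokes equations in a ball $B$ and equals $\mathbf u$ outside $B$. It is biharmonic in $B$, and it lowers the power by $\int_B|\nabla(\mathbf u-\mathbf u_B)|^2$.

To *clear* the ball $B(x,r)$, we multiply $\mathbf u$ by a cut-off function vanishing there, and correct the divergence in $B(x,2r)\setminus B(x,r)$ by Bogovskii's operator [Ga, Chapter III]. The power of the new field in $B(x,2r)$ is at most $C\int_{B(x,2r)}(|\nabla\mathbf u|^2+r^{-2}|\mathbf u|^2)$. Clearing $B(x,r/4)$ in (2) and using interior estimates gives

$$
\sup_{B(x,r)}|\mathbf u|\ge c\sqrt\lambda\,r\qquad\text{whenever }B(x,r)\subset W\cap U.\tag{3}
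$$

### 2.2. *The Price of Volume*

Replacing a volume constraint by a two-sided penalty goes back to [AAC]. The point that needs an argument here is that the multiplier does not vanish.

**Proposition 2.3.** *Every solution of* (1) *is locally optimal with some price $\lambda>0$, and satisfies $|\{\mathbf u\ne0\}|=\gamma|\Omega|$.*

*Proof.* In this proof constants may depend on $\mathbf u$. Divergence-free perturbations supported in $W$ are admissible in (1), so a pressure exists in $W$ by de Rham's theorem.

The characteristic function of $\{\mathbf u\ne0\}$ is not constant. Since $\Omega$ minus a point is connected, the support of its gradient contains two points. Let $U_1,U_2$ be balls centred at these points, such that the doubled balls $2U_i$ have disjoint closures in $\Omega$. Choose $\boldsymbol\xi_i\in C_c^\infty(U_i)$ with $\int_{\{\mathbf u\ne0\}}\operatorname{div}\boldsymbol\xi_i=1$.

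For $Y=\mathrm{id}+t\boldsymbol\xi_i$, the Piola transform $(DY\,\mathbf u/\det DY)\circ Y^{-1}$ is divergence-free. After a reparametrization of $t$, it changes the fluid volume by exactly $t$ and the power by $-\lambda_it+O(t^2)$. Using $t$ in one ball and $-t$ in the other shows that $\lambda_1=\lambda_2=:\lambda$. Moreover $\lambda\ge0$, and $\lambda=0$ if the volume constraint is not active.

Any sufficiently small ball $U$ misses one of the balls $2U_i$. Compensating the change of volume there, we obtain

$$
\mathcal J(\mathbf u)\le\mathcal J(\mathbf u+\mathbf v)+\lambda m+Cm^2
$$

for divergence-free $\mathbf v\in H_0^1(U)$. Since $|m|\le|U|$, it remains to prove that $\lambda>0$.

Suppose that $\lambda=0$. Then $\int_B|\nabla(\mathbf u-\mathbf u_B)|^2\le Cr^{2d}\le Cr^{d+3/2}$ for all small balls $B$ of radius $r$. Campanato's iteration [Gi, Chapter III] gives $\nabla\mathbf u\in C^{0,3/4}_{\rm loc}$. Both $\mathbf u$ and $\nabla\mathbf u$ vanish a.e. on $\{\mathbf u=0\}$, and therefore everywhere on $S$. Thus $|\nabla\mathbf u|\le C\delta^{3/4}$ and $|\mathbf u|\le C\delta^{7/4}$ in $2U_i$.

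The ball $U_i$ meets both $S$ and $W$ in positive measure. By the coarea formula and the relative isoperimetric inequality, $|U_i\cap\{0<\delta<t\}|\ge ct$ for small $t$. Vitali's lemma gives finitely many disjoint balls $B(x,\delta(x)/2)$, centred in this set, with total volume between $ct$ and $Ct$. Clearing the balls $B(x,\delta(x)/4)$ saves a volume of at least $ct$ and costs a power of at most $Ct^{5/2}$.

Using this in place of the Piola transform to compensate the volume, we get $\int_B|\nabla(\mathbf u-\mathbf u_B)|^2\le Cr^{5d/2}\le Cr^{d+3}$. Campanato's iteration with affine approximations of $\nabla\mathbf u$ now gives $\nabla\mathbf u\in C^{1,1/2}_{\rm loc}$.

The functions $\partial_iu_j-\partial_ju_i$ are thus of class $C^1$, harmonic in $W$, and zero on $S$. A $C^1$ function that is harmonic outside its zero set is harmonic [Kr]. As $|S|>0$, these functions vanish identically. Then $\mathbf u$ is harmonic and vanishes on $S$, so $\mathbf u=0$. This contradicts $\mathbf g\ne0$. □

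### 2.3. *Normalized Flows*

The next lemma is a case of [DHN, Theorem 1]. We recall the argument for completeness.

**Lemma 2.4.** *If $\mathbf u$ is locally optimal with price $\lambda$, then $|\nabla\mathbf u|\le C\sqrt\lambda$ in a neighbourhood of each $x_0\in S$.*

*Proof.* We may take $\lambda=1$. Let $\mu(x,r)$ be the norm of the mean of $\nabla\mathbf u$ over $B=B(x,r)$, and let $e(x,r)$ be the root mean square deviation from this mean. By (2),

$$
\int_B|\nabla(\mathbf u-\mathbf u_B)|^2\le2|B\cap\{\mathbf u=0\}|\le2|B|\min\{1,e^2/\mu^2\}.
$$

Interior estimates for $\mathbf u_B$ give $\theta=\theta(d)\in(0,1)$ with $e(x,\theta r)\le\frac14e+C\min\{1,e/\mu\}$. Hence $e(x,r)\le C$ for all $x$ near $x_0$ and all small $r$.

We also have $|\mu(x,\theta r)-\mu(x,r)|\le Ce(x,r)$. If $\mu(x,r)\ge\mu_0$ with $\mu_0(d)$ large, induction therefore gives $e(x,\theta^jr)\le C2^{-j}$ and $\mu(x,\theta^jr)\ge\mu_0/2$ for all $j$. If $\mu(x,r)\ge\mu_0+C$, this applies to every centre in $B(x,r)$. Then $\nabla\mathbf u\neq0$ a.e. in $B(x,r)$, and so $x\notin S$.

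Thus the mean of $|\nabla\mathbf u|^2$ is at most $C$ on all small balls centred at points of $S$ near $x_0$. The claim follows on $S$ by Lebesgue differentiation, and at $x\in W$ by interior estimates in $B(x,\delta(x))$. □

Given $x_0\in S$, we replace $\mathbf u$ by $\mathbf u(x_0+rx)/(r\sqrt\lambda)$ with $r$ small. Then $0\in S$, $\lambda=1$, and both (2) and the bound of Lemma 2.4 hold in $B_{2R_0}$. We call such a flow *normalized*. Here $R_0$ is a dimensional constant, taken so large that all cubes and supports of weights used below lie in $B_{R_0/4}$. No other constant depends on it.

Up to Theorem 5.4, the flow is normalized and $p$ is any pressure in $W\cap B_{R_0}$. In this set

$$
|\nabla\mathbf u|\le C,\qquad|\mathbf u|\le C\delta,\qquad\delta|\nabla p|\le C.\tag{4}
$$

For divergence-free $\mathbf v\in H^1_0(B_{R_0})$, inequality (2) gives

$$
2\Big|\int\nabla\mathbf u\cdot\nabla\mathbf v\Big|\le\int|\nabla\mathbf v|^2+2|S\cap\{\mathbf v\ne0\}|.\tag{5}
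$$

These relations are invariant under the rescaling above, which leaves the values of $p$ unchanged, and under $(\mathbf u,p)\mapsto(-\mathbf u,-p)$.

The *$k$-length* of a curve in $W\cap B_{R_0}$ is $\int ds/\delta$, and $k(x,y)\in[0,\infty]$ is the associated quasihyperbolic distance [GP]. Along a curve of $k$-length at most $M$ starting at $x$, the function $\log\delta$ varies by at most $M$, and $p$ varies by at most $CM$. The Euclidean length of such a curve is at most $e^M\delta(x)$.

A *weight* is a bounded, locally Lipschitz function $\Phi$ on $W$ that vanishes outside $B_{R_0/2}$ and satisfies $\int_W\delta|\nabla\Phi|<\infty$. Integrals involving weights are taken over $W$.

**Lemma 2.5.** *Every weight satisfies $\int\mathbf u\cdot\nabla\Phi=0$. If $\Phi\ge0$, then*

$$
\int\Phi\le C\Big|\int\Phi\,\mathbf u\cdot\nabla p\Big|+C\int\delta|\nabla\Phi|.\tag{6}
$$

*Proof.* Multiply $\Phi$ by $\min\{1,(\delta/t-1)_+\}$. By (4), the gradient of this factor produces errors bounded by a multiple of $|B_{R_0}\cap\{t<\delta<2t\}|$, which tends to zero with $t$. We may therefore assume that $\Phi$ has compact support in $W$. The first claim is then clear. Testing the Stokes equations with $\Phi\mathbf u$ gives

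$$
\int\Phi|\nabla\mathbf u|^2\le-\int\Phi\,\mathbf u\cdot\nabla p+C\int\delta|\nabla\Phi|.
$$

The mean of $|\nabla\mathbf u|^2$ over each ball $B=B(x,\delta(x)/2)$ is at least $c$. Otherwise, rescaling $B(x,\delta(x))$ to $B_1$ along a sequence of counterexamples, we obtain a uniform limit on $\overline B_1$ that is biharmonic, constant on $B_{1/2}$, and zero at a boundary point. It vanishes identically, contrary to (3).

By Poincaré's inequality and (4), it follows that $\int_B\Phi\le C\int_B\Phi|\nabla\mathbf u|^2+C\int_B\delta|\nabla\Phi|$. We sum over a covering by such balls with bounded overlap. □

## 3. The Volume of Long Channels

A pipe of width $s$ and length $R$ has $k$-length $\tau\approx R/s$ and volume $\approx R^d\tau^{1-d}$. We show that all channels of a given $k$-length together have at most a constant multiple of this volume, and that they come close to it for only boundedly many dyadic values of $\tau$; see Theorem 3.3. Two auxiliary results are needed.

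Let $D_0$ be a closed cube that meets $S$. By scaling we give it side one, and we use the dyadic grid that it generates. The side and the centre of a cube $D$ are denoted by $l_D$ and $z_D$.

The *Whitney cubes* are the maximal dyadic cubes $Q$ with $\operatorname{dist}(Q,S)\ge10\operatorname{diam}Q$. On such a cube $\delta\approx l_Q$. The sides of touching Whitney cubes differ by a factor of at most two, and the doubled cubes $2Q$ lie in $W$ and have bounded overlap. A *boundary cube* is a Whitney cube $Q\subset D_0$ that touches $\partial D_0$.

Fix $0\le b\in C_c^\infty(B_{1/4})$ with $\int b=1$. Put $b_{z,r}=r^{-d}b((\cdot-z)/r)$ and $b_Q=b_{z_Q,l_Q}$. Let $Q,Q'$ be touching dyadic cubes with disjoint interiors and with sides in ratio at most two. Up to similarity there are finitely many such pairs. We can therefore choose smooth fields $\boldsymbol\phi_{QQ'}=-\boldsymbol\phi_{Q'Q}$, supported in $2Q\cup2Q'$, with

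$$
\operatorname{div}\boldsymbol\phi_{QQ'}=b_Q-b_{Q'},\qquad|\nabla\boldsymbol\phi_{QQ'}|\le C/|Q|.
$$

Set $\omega(Q,Q')=\int\nabla\mathbf u\cdot\nabla\boldsymbol\phi_{QQ'}$, and set $p_Q=\int pb_Q$ for Whitney cubes. Then

$$
|\omega(Q,Q')|\le C,\qquad\omega(Q,Q')=p_Q-p_{Q'}\ \text{ if both cubes are Whitney cubes}.\tag{7}
$$

**Lemma 3.1** (Irrigation). *Let numbers $a_Q$ be attached to finitely many boundary cubes, with $\sum a_Q=0$ and $|a_Q|\le|Q|$. For dyadic $D\subset D_0$ put $m_D=\sum_{Q\subset D}a_Q$, and let $\|a\|=\sum_Dl_D^{1/d}|m_D|$. There is $\mathbf w\in H_0^1(D_0)$ with $\operatorname{div}\mathbf w=\sum a_Qb_Q$ and*

$$
\operatorname{cost}(\mathbf w):=\int\big(|\nabla\mathbf w|^2+|\nabla\mathbf w|\big)+|S\cap\{\mathbf w\ne0\}|\le C\|a\|^{1-1/d}.
$$

*Proof.* We use two elementary fields. The dilation field $m\int_r^{r'}b_{z,t}(y)(y-z)\,dt/t$ has divergence $m(b_{z,r}-b_{z,r'})$, and its gradient is at most $C|m|(r+|y-z|)^{-d}$. The translation field $m(z'-z)\int_0^1b_{z+t(z'-z),r}\,dt$ has divergence $m(b_{z,r}-b_{z',r})$, and its gradient is at most $C|m|r^{-d}$.

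Put $r_D=|m_D|^{1/d}\le l_D$ and $\mu_D=m_Db_{z_D,r_D}$, with $\mu_D=0$ if $m_D=0$. Since $m_{D_0}=0$,

$$
\sum_Qa_Qb_Q=\sum_Q(a_Qb_Q-\mu_Q)+\sum_D\Big(\sum_{D'\text{ child of }D}\mu_{D'}-\mu_D\Big),
$$

where $D$ runs over the dyadic subcubes of $D_0$ that are not contained in a Whitney cube.

A term of the first sum is the divergence of a dilation field supported in $Q\subset W$. Its cost is at most $Cr_Q^d(1+\log(l_Q/r_Q))\le Cl_Qr_Q^{d-1}$.

For a term of the second sum, let $r_*$ be the largest of $r_D$ and the $r_{D'}$. Dilate each bump to the radius $r_*$ and translate it to $z_D$, where the masses cancel. The resulting field is supported in $D$, on a set of volume at most $Cl_Dr_*^{d-1}$, and its gradient is at most $C$.

Fields belonging to different cubes of side $2^{-j}$ have disjoint supports. Only cubes touching $\partial D_0$ have $m_D\ne0$. There are at most $C2^{j(d-1)}$ such cubes of side $2^{-j}$, and their masses satisfy $\sum|m_D|\le2^{j/d}\|a\|$. By Hölder's inequality, generation $j$ costs at most

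$$
C2^{-j}\,2^{j(d-1)/d}\big(2^{j/d}\|a\|\big)^{1-1/d}=C2^{-j/d^2}\|a\|^{1-1/d}.
$$

The square root of the cost is subadditive, so we may sum over $j$. □

By duality, this construction splits the pressure into a part that is bounded on $\partial D_0$ and a part that varies slowly. For $\varepsilon>0$ and $\Lambda\ge1$ let

$$
\mathcal E(\Lambda)=\inf\int_{W\cap D_0}(\delta|\nabla q|-\varepsilon)_+,
$$

where $q$ ranges over the locally Lipschitz functions on $W\cap D_0$ with $|p-q|\le\Lambda$ on $W\cap\partial D_0$.

**Lemma 3.2.** *We have $\mathcal E(\Lambda)\le C_\varepsilon\Lambda^{1-d}$. For each $\eta>0$, the number of $\Lambda\in\{1,2,4,\dots\}$ with $\mathcal E(\Lambda)>\eta\Lambda^{1-d}$ is bounded in terms of $d$, $\varepsilon$, and $\eta$.*

*Proof.* *Step 1: a discrete problem.* Let $G(t)=\sqrt{1+t^2}-1$. Let $\mathcal H$ be the set of functions on boundary cubes of the form

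$$
h_Q=\sum_{Q\subset D\subset D_0}l_D^{1/d}\sigma_D,\qquad|\sigma_D|\le1,
$$

where $D$ is dyadic. These functions are uniformly bounded, and $\max_{h\in\mathcal H}\sum a_Qh_Q=\|a\|$. We claim that for every $\Lambda>0$ there are numbers $q_Q$ and a function $h\in\mathcal H$ such that

$$
p_Q-q_Q=\Lambda h_Q\ \text{ on boundary cubes},\qquad\sum c_{QQ'}G(q_Q-q_{Q'})\le C\Lambda^{1-d}.\tag{8}
$$

The sum runs over unordered pairs of touching Whitney cubes in $D_0$, and $c_{QQ'}=\min\{|Q|,|Q'|\}$.

First consider the finite graph of cubes of side at least $2^{-n}$. Minimize the sum in (8) over all $q$ and $h$ satisfying the first condition, taking $q=0$ on components without boundary cubes. Put

$$
f_{QQ'}=c_{QQ'}G'(q_Q-q_{Q'}),\qquad a_Q=\sum_{Q'}f_{QQ'},\qquad X=\sum f_{QQ'}(q_Q-q_{Q'}).
$$

Then $\sum a_Q=0$ and $|a_Q|\le C|Q|$. The optimality conditions say that $a_Q=0$ except on boundary cubes, and that $\sum a_Qh_Q=\|a\|$.

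The field $\mathbf F=\sum f_{QQ'}\boldsymbol\phi_{QQ'}$ is supported in $W$ and has divergence $\sum a_Qb_Q$. By (7) and the inequality $G'(t)^2\le tG'(t)$,

$$
\int\nabla\mathbf u\cdot\nabla\mathbf F=\sum a_Qp_Q=X+\Lambda\|a\|,\qquad\int|\nabla\mathbf F|^2\le CX.
$$

For a small $\theta=\theta(d)>0$, let $\mathbf w$ be the field given by Lemma 3.1 for $\theta a$. Using $\mathbf v=\theta\mathbf F-\mathbf w$ in (5), we find

$$
2\theta(X+\Lambda\|a\|)\le C\theta^2X+C\|a\|^{1-1/d}.
$$

Hence $X\le C\|a\|^{1-1/d}-\Lambda\|a\|\le C\Lambda^{1-d}$. Since $G(t)\le tG'(t)$, this proves (8) on the finite graph. Each $q_Q$ stays bounded as $n\to\infty$, being either zero or linked to a boundary cube by a fixed path. A diagonal argument and Fatou's lemma give (8).

*Step 2: interpolation.* Interpolate the numbers $q_Q$ by a partition of unity on $W\cap D_0$ subordinate to the cubes $\frac98Q$. On $Q$ we have $\delta|\nabla q|\le C\sum_{Q'}|q_Q-q_{Q'}|$, the sum being over the neighbours of $Q$. Only boundary cubes contribute on $\partial D_0$, so $|p-q|\le C+\sup|p_Q-q_Q|$ there, with the supremum over boundary cubes.

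For every $\varepsilon'>0$ we have $|t|\le\varepsilon'+C_{\varepsilon'}G(t)$. Take $\varepsilon'$ to be a small multiple of $\varepsilon$. Then (8), with $\Lambda/C$ in place of $\Lambda$, gives the first assertion for large $\Lambda$. For bounded $\Lambda$ take $q=p$.

*Step 3: comparison of two levels.* Fix $K\ge1$. For each dyadic $\Lambda$, let $(q^\Lambda,h^\Lambda)$ satisfy (8) with $K\Lambda$ in place of $\Lambda$. Small cubes $D$ contribute uniformly little to the elements of $\mathcal H$. Hence $\mathcal H$ can be partitioned into $N(d,K)$ classes of diameter at most $1/(2K)$ in the supremum norm.

Suppose that $h^\Lambda$ and $h^{\Lambda'}$ lie in the same class and that $\Lambda/\Lambda'\le\varepsilon'<1$. Put

$$
q_Q=q_Q^\Lambda+\frac\Lambda{\Lambda'}\big(p_Q-q_Q^{\Lambda'}\big).
$$

On boundary cubes, $|p_Q-q_Q|=K\Lambda|h^\Lambda_Q-h_Q^{\Lambda'}|\le\Lambda/2$. For touching cubes,

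$$
|q_Q-q_{Q'}|\le|q^\Lambda_Q-q^\Lambda_{Q'}|+|q^{\Lambda'}_Q-q^{\Lambda'}_{Q'}|+C\varepsilon'.
$$

By Step 2, $\mathcal E(\Lambda)\le C_\varepsilon(K\Lambda)^{1-d}$ provided that $\Lambda\ge C$. In each class, at most $1+\log_2(1/\varepsilon')$ levels $\Lambda$ have no such partner $\Lambda'$. It remains to choose $K$ with $C_\varepsilon K^{1-d}\le\eta$. □

For $x\in W\cap D_0$, let $k_{D_0}(x)\in[0,\infty]$ be the $k$-distance from $x$ to $W\cap\partial D_0$.

**Theorem 3.3** (Volume of Long Channels). *Let $D_0$ be a cube of side $R$ that meets $S$, and let $V(\tau)=|\{k_{D_0}\ge\tau\}|$. Then $V(\tau)\le CR^d\tau^{1-d}$ for all $\tau>0$. For each $\eta>0$, the number of $\tau\in\{1,2,4,\dots\}$ with $V(\tau)>\eta R^d\tau^{1-d}$ is bounded in terms of $d$ and $\eta$.*

*Proof.* Let $R=1$. The small constants $\varepsilon,\kappa$ will depend only on $d$. Take $q$ admissible for $\mathcal E(\Lambda)$, with finite integral, and write

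$$
\pi=p-q,\qquad z=(\delta|\nabla q|-\varepsilon)_+,\qquad E=\int_{W\cap D_0}z+e^{-\kappa\Lambda}.
$$

We first show that the bound for $\pi$ on $\partial D_0$ nearly persists inside. For $n\ge1/\kappa$ let

$$
\psi(t)=e^{-|t|/n}\big(\min\{1,e^{\kappa(|t|-2\Lambda)}\}-e^{-\kappa\Lambda}\big)_+.
$$

This function vanishes on $[-\Lambda,\Lambda]$, has a bounded primitive, and satisfies $|\psi'|\le2\kappa\psi+e^{-\kappa\Lambda}$. Thus $\Phi=\psi(\pi)$ and $\int_0^\pi\psi$, extended by zero outside $D_0$, are weights. Lemma 2.5 gives $\int\Phi\,\mathbf u\cdot\nabla\pi=0$. Since $\delta|\nabla\pi|\le C+z$, inequality (6) yields

$$
\int\Phi\le C(\varepsilon+\kappa)\int\Phi+CE.
$$

For small $\varepsilon$ and $\kappa$ we absorb the first term. Letting $n\to\infty$, we obtain $|\{|\pi|\ge2\Lambda\}|\le CE$.

Next take $\Phi=\min\{1,(k_{D_0}/\tau-1)_+\}$, for which $\int\delta|\nabla\Phi|\le V(\tau)/\tau$. Let $\tilde\pi$ be the truncation of $\pi$ at $\pm2\Lambda$. Applying Lemma 2.5 to $\tilde\pi\Phi$, we have

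$$
\int\Phi\,\mathbf u\cdot\nabla p=\int\Phi\,\mathbf u\cdot\nabla q-\int\tilde\pi\,\mathbf u\cdot\nabla\Phi+\int_{\{|\pi|>2\Lambda\}}\Phi\,\mathbf u\cdot\nabla\pi.
$$

The right-hand side is at most $C\varepsilon\int\Phi+C\Lambda V(\tau)/\tau+CE$ in absolute value. By (6), after absorbing and taking the infimum over $q$,

$$
V(2\tau)\le C_1\frac\Lambda\tau V(\tau)+C\big(\mathcal E(\Lambda)+e^{-\kappa\Lambda}\big).
$$

Fix $n_0\geq0$ with $C_12^{-n_0}\le2^{-d}$, and take $\tau=2^j$ and $\Lambda=2^{j-n_0}$ for $j\ge n_0$. The numbers $v_j=2^{j(d-1)}V(2^j)$ satisfy

$$
v_{j+1}\le\tfrac12v_j+C\eta_j,\qquad\eta_j=\Lambda^{d-1}\big(\mathcal E(\Lambda)+e^{-\kappa\Lambda}\big),
$$

and $v_j\le C$ for $j\le n_0$. By Lemma 3.2 the $\eta_j$ are bounded, and only boundedly many of them exceed any given positive number. The recursion transfers both properties to the $v_j$. □

## 4. Counting the Channels

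Theorem 3.3 controls long channels, but not cascades of short ones. A short thin channel, however, joins two wider regions with well separated pressures. Repeating this observation produces exponentially many regions, which is more than there is room for.

For $x\in W\cap B_4$ and $0<T\le1/\delta(x)$, define the upstream and downstream *cones*

$$
\mathcal C^\pm(x,T)=\Big\{y\in W\cap B_{R_0}:\ \vartheta\frac{|y-x|}{\delta(x)}<A\pm\big(p(y)-p(x)\big)<T\Big\}.
$$

They are contained in $B(x,T\delta(x)/\vartheta)$. The constants $\vartheta$ and $A$ are fixed by the next lemma.

**Lemma 4.1.** *There are $\vartheta\in(0,1)$ and $A\ge1$, depending only on $d$, with the following property. Suppose that $T\ge8A$ and that $\delta<2\delta(x)$ on one of the cones $\mathcal C^\pm(x,T)$. Then this cone contains a set $E$ with $|E|\ge cT\delta(x)^d$, such that every curve from $E$ to the complement of $B(x,T\delta(x)/\vartheta)$ has $k$-length at least $cT$.*

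*Proof.* We take the sign $+$, and use coordinates in which $x=0$ and $\delta(x)=1$. Put $P=A+p-p(x)$ and

$$
I=\{y:\ 2\vartheta|y|\le P,\ A/2\le P\le T/2\},\qquad I_\tau=I\cap\{\tau/2\le P\le\tau\},
$$

for $A/2\le\tau\le T/2$. A curve starting in $I_\tau$ remains in $\mathcal C^+(x,2\tau)$, where $\delta<2$, until either $P$ or $\vartheta|y|$ has changed by $\tau/8$. It therefore needs a $k$-length of at least $c\tau$ to leave $B(x,2\tau/\vartheta)$. Theorem 3.3, applied to the cube circumscribed about this ball, gives $|I_\tau|\le C\vartheta^{-d}\tau$. Summing dyadically,

$$
\int_IP^{-2}\le C\vartheta^{-d}/A.\tag{9}
$$

We take $E=I_{T/2}$. It remains to bound its volume from below, which we do by conservation of flux.

Let $\Theta$ be smooth and non-increasing, with $\Theta=1$ on $(-\infty,\frac14]$ and $\Theta=0$ on $[\frac12,\infty)$. Like every non-negative function with bounded second derivative, it satisfies $|\Theta'|^2\le C\Theta$. For small $\kappa>0$, let $h$ be the primitive, vanishing on $(-\infty,A/2]$, of

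$$
h'(t)=\kappa\big(e^{-\kappa|t-A|}-e^{-\kappa A/2}\big)_+.
$$

Then $0\le h\le2$, and $h'=0$ outside $[A/2,3A/2]$. With $z=\vartheta|y|/P$, consider the weights

$$
\Xi=h(P)\Theta(P/T)\Theta(z),\qquad\Phi=h'(P)\Theta(z)+h(P)\Theta(P/T)|\Theta'(z)|\frac zP,
$$

both taken to be zero outside $I$. We have

$$
\nabla\Xi=\Phi\nabla p+\frac1Th(P)\Theta'(P/T)\Theta(z)\nabla p+h(P)\Theta(P/T)\Theta'(z)\frac{\vartheta}{P}\frac y{|y|}.
$$

The second term vanishes outside $E$. The third is at most $4\vartheta\Phi$ in norm. Since $\int\mathbf u\cdot\nabla\Xi=0$ and $|\mathbf u|\le C$ on $I$,

$$
\Big|\int\Phi\,\mathbf u\cdot\nabla p\Big|\le C|E|/T+C\vartheta\int\Phi.
$$

On $I$ we have $\delta|\nabla z|\le C/P$. Hence

$$
\delta|\nabla\Phi|\le C\kappa\Phi+Ce^{-\kappa A/2}\chi_{\{P\le3A/2\}}+C\frac{h'(P)|\Theta'(z)|}P+\frac C{P^2}\le C\kappa\Phi+\frac{C_\kappa}{P^2},
$$

where we used $|\Theta'|/P\le\kappa\Theta+C/(\kappa P^2)$. Insert these estimates and (9) into (6), and fix $\kappa$ and $\vartheta$ so small that the multiples of $\int\Phi$ are absorbed. This gives

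$$
\int\Phi\le C|E|/T+C/A,
$$

with $C$ independent of $A$. For large $A$ we have $\Phi\ge\kappa/2$ on $B(x,\frac12)$. Fixing $A$ sufficiently large, we obtain $|E|\ge cT$. □

Fix a large dimensional constant $T_0\ge8A$ such that $\sqrt T\ge2A(1+\log_2T)$ for $T\ge T_0$. Let $0<L\le1$. We call $x\in W\cap B_4$ *$L$-terminal* if either $\delta(x)\ge L/T_0$, or $\delta<2\delta(x)$ on at least one of the cones $\mathcal C^\pm(x,L/\delta(x))$. To every $x$ we attach the *pressure window*

$$
J_L(x)=\big(p(x)-2L/\delta(x),\ p(x)+2L/\delta(x)\big).
$$

**Lemma 4.2.** *A family of $L$-terminal points with pairwise disjoint windows $J_L$ has at most $C_2L^{-d}$ members, where $C_2=C_2(d)$. For fixed $L$, the infimum of $\delta$ over all $L$-terminal points is positive.*

*Proof.* It suffices to consider the points in one ball of radius $L$, and to bound their number by $C$. By (4), two points with $\delta\ge L/T_0$ and disjoint windows are at least $cL$ apart. There are therefore at most $C$ points of this kind.

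Let $x$ be any other terminal point in the ball, and put $T=L/\delta(x)$. The cube $D_0$ of side $4L/\vartheta$ concentric with the ball meets $S$. Lemma 4.1 gives a set $E_x$ with

$$
p(E_x)\subset J_L(x),\qquad k_{D_0}\ge\tau_x\ \text{ on }E_x,\qquad|E_x|\ge cL^d\tau_x^{1-d},
$$

where $\tau_x\ge1$ is a power of two comparable to $T$. By the second part of Theorem 3.3, $\tau_x$ takes at most $C$ different values. In particular, $\delta(x)$ is bounded away from zero. Disjoint windows give disjoint sets $E_x$. By the first part of the theorem, each value of $\tau_x$ therefore occurs at most $C$ times in the family. □

If $x$ is not $L$-terminal, we choose *successors* $x^\pm\in\mathcal C^\pm(x,L/\delta(x))$ with $\delta(x^\pm)\ge2\delta(x)$, and put

$$
L^\pm(x)=\delta(x)\big(A\pm(p(x^\pm)-p(x))\big).
$$

The definitions give $|p(x^\pm)-p(x)|<L/\delta(x)$ and

$$
\vartheta|x^\pm-x|<L^\pm(x)<L,\qquad J_L(x^\pm)\subset J_L(x).\tag{10}
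$$

Let $L$ be small. The *run* from $x$ with a fixed sign $\pm$ is the sequence $x_0=x$, $x_{j+1}=x_j^\pm$. It is stopped at the first $n$ for which $x_n$ is terminal or $\sum_{j<n}L^\pm(x_j)\ge2L$. Write $\Sigma=\sum_{j<n}L^\pm(x_j)/\delta(x_j)$. Since the width at least doubles at each step,

$$
\pm\big(p(x_n)-p(x)\big)=\Sigma-An,\qquad n\le1+\log_2^+\frac L{\delta(x)},\qquad|x_n-x|\le\frac{3L}\vartheta,\tag{11}
$$

$$
\Sigma\ge4L/\delta(x_n)\quad\text{if $x_n$ is not terminal}.\tag{12}
$$

**Lemma 4.3** (Branching). *Let $x\in W\cap B_3$ and $L\le c$. Within distance $CL$ of $x$ there is either an $L$-terminal point whose window lies in $J_L(x)$, or a pair of points of width at least $2\delta(x)$ whose windows are disjoint and lie in $J_L(x)$.*

*Proof.* As long as $x$ is not terminal and $L^\pm(x)\le\sqrt{L\delta(x)}$ for some sign, replace $x$ by the corresponding successor. At each such move the width is less than $L$ and is at least doubled. By (10), the process therefore stops after a total displacement of at most $CL$, and the windows are nested. If it stops at a terminal point, we are done.

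Otherwise, start both runs from the point reached, which we again call $x$. We may assume that neither ends at a terminal point. With $T=L/\delta(x)>T_0$, the first term of $\Sigma$ exceeds $\sqrt T\ge2An$. By (11) and (12),

$$
\pm\big(p(x_n)-p(x)\big)\ge\Sigma/2\ge2L/\delta(x_n).
$$

Thus the windows of the two endpoints lie on opposite sides of $p(x)$. □

**Proposition 4.4.** *There are $L_0>0$ and $N$, depending only on $d$, such that any family of points of $W\cap B_2$ with pairwise disjoint windows $J_{L_0}$ has at most $N$ members.*

*Proof.* Let $L_j=(2/3)^{j/d}L_0$, where $L_0$ is so small that the displacements $CL_j$ of Lemma 4.3 sum to less than one. Suppose that we have $n_j\ge4C_2L_j^{-d}$ points of $B_3$ with disjoint windows $J_{L_j}$. Apply Lemma 4.3 to each of them. By Lemma 4.2, the first alternative occurs for at most $n_j/4$ points. The others yield

$$
n_{j+1}\ge\tfrac32n_j\ge4C_2L_{j+1}^{-d}
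$$

points with disjoint windows $J_{L_j}$, and hence with disjoint windows $J_{L_{j+1}}$. The smallest width in the family has at least doubled.

Starting from $4C_2L_0^{-d}$ or more points of $B_2$, we could continue indefinitely within $B_3$. This is impossible, because $\delta\le3$ there. □

Any constant may be added to $p$ on each component of $W\cap B_{R_0}$. Proposition 4.4 therefore shows that at most $N$ of these components meet $B_2$, however thin they are.

**Theorem 4.5** (Logarithmic Bound for the Pressure). *For a normalized flow,*

$$
|p(x)|\le C_u+2A\log\frac1{\delta(x)},\qquad x\in W\cap B_1.
$$

*Proof.* Take $L=L_0$ and a maximal family as in Proposition 4.4. Every window of a point of $W\cap B_2$ meets one of finitely many bounded intervals. Hence $|p|\le C_u+2L/\delta$ on $W\cap B_2$.

Consider the run from $x$ with the sign $\pm$. It stays in $B_2$. If $x_n$ is terminal, then $|p(x_n)|\le C_u$ by the last assertion of Lemma 4.2. Otherwise $|p(x_n)|\le C_u+\Sigma$ by (12). In both cases (11) gives $\pm p(x)\le C_u+An$, with $n\le1+\log_2(1/\delta(x))$. □

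## 5. The John Condition

We now follow the pressure upstream and downstream from a narrow point until we reach wide fluid, and close the resulting chain into a loop. If the chain were narrow for too long, it would pay to open a new channel along its narrow parts. This will give a bound in which $C_u$ no longer appears.

**Lemma 5.1.** *There are $A_1\ge2A$ and $M\ge1$, depending only on $d$, such that the functions $H^\pm=\pm p+A_1\log\delta$ have the following property. For each $x\in W\cap B_1$ and each sign, there is $y$ with $k(x,y)<M$ and $H^\pm(y)\ge H^\pm(x)+1$.*

*Proof.* We take the sign $+$ and normalize $x=0$, $\delta(x)=1$, $p(x)=0$. Suppose that

$$
p<1-A_1\log\delta\quad\text{on }\{k(x,\cdot)<M\}.\tag{13}
$$

Let $\kappa>0$ be small, and let $A_1=\max\{2A,(2d+1)/\kappa\}$. Put $\psi(t)=e^{\kappa t}$ for $t\le0$ and $\psi(t)=e^{-t/A_1}$ for $t\ge0$. Then $|\psi'|\le\kappa\psi$, and $\Psi(t)=\int_{-\infty}^t\psi$ is bounded. For large $R$ and $1\le K\le M/2$ define

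$$
O(R,K)=\{y:\ |y|<R,\ k(x,y)<K\},\qquad\mu(R,K)=\int_{O(R,K)}\psi(p).
$$

Choose a cut-off function $\chi$ equal to one on $O(R,K)$ and zero outside $O(2R,2K)$, with $\delta|\nabla\chi|\le\delta/R+1/K$. By Lemma 2.5,

$$
\int\chi\psi(p)\,\mathbf u\cdot\nabla p=-\int\Psi(p)\,\mathbf u\cdot\nabla\chi.
$$

We apply (6) to $\chi\psi(p)$ and fix $\kappa$ so that the term containing $\psi'$ is absorbed. This gives

$$
\mu(R,K)\le C\int_{O(2R,2K)}(\psi+\Psi)(p)\Big(\frac\delta R+\frac1K\Big).
$$

We estimate $(\psi+\Psi)(p)\,\delta$ in three cases.

- If $p\ge0$, it is at most $C\psi(p)$, since $\delta\le Ce^{-p/A_1}$ by (13).
- If $p<0$ and $\delta\le\sqrt R$, it is at most $C\sqrt R\,\psi(p)$.
- If $p<0$ and $\delta>\sqrt R$, it is at most $C\delta^{1-\kappa A_1}\le CR^{-d}$, again by (13).

Therefore

$$
\mu(R,K)\le CR^{-1/2}\mu(2R,2K)+C/R+CR^d/K.
$$

Take $K=R^{d+1}$ and $M=2^{2d+1}K$, and iterate $2d+1$ times. The last value of $\mu$ is at most $CR^d$, so $\mu(R,K)\le CR^{-1/2}$. On the other hand, the ball $B(x,\frac12)$ contributes at least $c$ to $\mu(R,K)$. This is a contradiction for a large $R=R(d)$. □

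For a dyadic number $t\le1$, the *$t$-tiles* are the Whitney cubes of side greater than $t$, together with the dyadic cubes of side $t$ not contained in one of them. The sides of touching tiles differ by a factor of at most two, and the doubled tiles have bounded overlap.

**Lemma 5.2** (Loop Inequality). *Let $Q_0,Q_1,\dots,Q_n=Q_0$ be $t$-tiles meeting $B_1$, with consecutive tiles distinct and touching. Then*

$$
\Big|\sum_{i=1}^n\omega(Q_{i-1},Q_i)\Big|\le C\sum_{i=1}^n\frac{t^d}{|Q_i|}.
$$

*Proof.* A closed walk splits into cycles without repeated vertices, so we may assume that $Q_1,\dots,Q_n$ are distinct. The field $\mathbf v=t^d\sum\boldsymbol\phi_{Q_{i-1}Q_i}$ is divergence-free, and $\int|\nabla\mathbf v|^2\le C\sum t^{2d}/|Q_i|$. Only the doubles of tiles of side $t$ can meet $S$, so $|S\cap\{\mathbf v\ne0\}|$ obeys the same bound. The claim follows from (5). □

**Proposition 5.3.** *There is $M_0=M_0(d)$ such that every normalized flow has the following property for some $r_*>0$. For each $x\in W\cap B_{1/2}$ with $\delta(x)<r_*$, there is $y$ with $k(x,y)<M_0$ and $\delta(y)\ge2\delta(x)$.*

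*Proof.* *Step 1: construction of a loop.* Let $r_1>0$ be small, depending on the flow, and let $\delta(x)<r_1/2$. Starting from $x_0=x$, apply Lemma 5.1 with the sign $+$ to obtain $x_1,x_2,\dots$. Write $\delta_j=\delta(x_j)$, and stop as soon as $\delta_j\ge r_1$.

By Theorem 4.5,

$$
-C_u-2A_1\log(1/\delta)\le H^+\le C_u\quad\text{in }W\cap B_1.
$$

Since $H^+$ increases by at least one at each step, at most $C_u+C\log(1/\delta_j)$ points can follow $x_j$ while the chain stays in $B_1$. In particular, for $t<1$, at most $C_u+C\log(1/t)$ points have width at least $t$. Summing over dyadic $t\le r_1$, we see that the connecting curves have total length at most $r_1(C_u+C\log(1/r_1))$. We fix $r_1$ so that this is less than $1/4$. By induction the chain stays in $B_{3/4}$, and it stops after at most $C_u+C\log(1/\delta_0)$ steps.

Construct $x_{-1},x_{-2},\dots$ in the same way with the sign $-$. The two endpoints lie in the same component of $W\cap B_1$. They also lie in the compact set $\overline B_{3/4}\cap\{\delta\ge r_1\}$, which is covered by finitely many balls compactly contained in $W\cap B_1$. Hence they can be joined in $W\cap B_1$ by a curve of $k$-length at most $C_u$. On this curve $\delta\ge r_2$, where $0<r_2\le r_1$ does not depend on $x$.

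Subdividing the last curve, we obtain a cyclic sequence $(x_j)$ of

$$
n\le C_u+C\log(1/\delta_0)\tag{14}
$$

points. Consecutive points are joined in $W\cap B_1$ by curves of $k$-length at most $M$. From now on let $\delta_0<r_2$.

*Step 2: bypassing the narrow parts.* Let $\delta_0\le t<r_2$, and put

$$
Z(t)=\sum_j\min\{\delta_j/t,\ t/\delta_j\}.
$$

Call an index $j$ narrow if $\delta_j\le t$. The narrow indices form maximal blocks $i<j<i'$, none of which meets the closing curve. For each block $t<\delta_i,\delta_{i'}\le e^Mt$, so there are at most $CZ(t)$ blocks.

The monotonicity of $H^\pm$ along the two half-chains gives

$$
p(x_{i'})-p(x_i)\ge i'-i-C
$$

for a block that does not contain $0$. For the block containing $0$, the same holds with an additional term $-2A_1\log(t/\delta_0)$ on the right. Hence

$$
\#\{j:\delta_j\le t\}\le\sum_{\rm blocks}\big(p(x_{i'})-p(x_i)\big)+CZ(t)+C\log(t/\delta_0).\tag{15}
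$$

Choose a dyadic $t'\approx t$ so small that points with $\delta\ge e^{-M}t$ lie only in Whitney cubes of side greater than $t'$. Assign to each point $x_j$ that is not narrow a Whitney cube containing it. Replace each block by the straight segment $[x_i,x_{i'}]$, and follow the resulting closed curve by a closed walk of $t'$-tiles through the assigned cubes.

A step between consecutive points $x_j,x_{j+1}$ that are not narrow requires at most $C$ tiles. All of them are Whitney cubes of side comparable to $\delta_j$. A segment requires at most

$$
C\big(1+|x_{i'}-x_i|/t\big)\le C\sum_{i\le j<i'}\delta_j/t
$$

tiles. The right-hand side in Lemma 5.2 is therefore at most $CZ(t)$.

By (7), the segments contribute at most $CZ(t)$ to the sum of the $\omega$'s. The remaining terms telescope. Up to an error of $C$ per block, their sum is $\sum_{\rm blocks}(p(x_{i'})-p(x_i))$. Thus Lemma 5.2 and (15) give

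$$
\#\{j:\delta_j\le t\}\le CZ(t)+C\log(t/\delta_0).\tag{16}
$$

*Step 3: summation over the scales.* Let $0<\beta\le\frac12$, and put $w_j=\min\{1,(\delta_0/\delta_j)^\beta\}$. Integrate (16) over $(\delta_0,r_2)$ against $(\delta_0/t)^\beta\,dt/t$. The $j$th term of $Z$ contributes at most $3w_j$. We obtain

$$
\frac1\beta\Big(\sum_jw_j-n(\delta_0/r_2)^\beta\Big)\le C\sum_jw_j+\frac C{\beta^2},
$$

with $C$ independent of $\beta$. Fix $\beta=\beta(d)$ so that $C\beta\le\frac12$. By (14), $n(\delta_0/r_2)^\beta\le1$ whenever $\delta_0$ is less than some $r_*>0$. Then $\sum w_j\le C$, with a dimensional constant.

Every index with $\delta_j<2\delta_0$ has $w_j\ge\frac12$, so there are at most $C$ such indices. As the upstream chain ends with $\delta_j\geq r_1>2\delta_0$, one of its first $C$ points has width at least $2\delta_0$. □

We now return to the original variables and state the main result.

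**Theorem 5.4** (Interior John Condition). *Let $d\ge2$, and let $\mathbf u$ be a solution of* (1)*, or more generally a locally optimal flow, with price $\lambda$ and pressure $p$. For every compact set $K\subset\Omega$ there are $r_0>0$ and $C_K$, depending on $K$ and on $(\mathbf u,p)$, such that the following hold with constants $c,C$ depending only on $d$.*

(i) *Every $x\in W\cap K$ is the initial point of a curve $\zeta:[0,r_0]\to W$, parametrized by arclength, with*

$$
B(\zeta(t),ct)\subset W\qquad\text{for }0<t\le r_0.
$$

(ii) *On $W\cap K$ we have $|p|\le C_K+C\sqrt\lambda\,\log^+(1/\delta)$.*

*Proof.* Consider first a normalized flow and a point $x\in W\cap B_{1/4}$. Fix $r\le r_*$ with $r\leq1/(32M_0)$, where we may assume $M_0\ge1$. Apply Proposition 5.3 repeatedly, ending each curve at the first point where the width has doubled, until the width is at least $r$.

The piece with index $i=0,1,\dots$ has length at most $2^{i+1}M_0\delta(x)$, and $\delta\ge e^{-M_0}2^i\delta(x)$ along it. The total length is at most $4M_0r$, so the curve stays in $B_{1/2}$. Finally, append any straight segment of length $r/2$. The resulting curve has length at least $r/2$ and satisfies $\delta(\zeta(t))\ge ct$.

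Thus (i) holds in a neighbourhood of each point of $S$, and so does (ii), by Theorem 4.5. Finitely many of these neighbourhoods cover $S\cap K$. The rest of $K$ is a compact subset of $W$, where both statements are trivial. □

## 6. Consequences for Black–White Designs

**Corollary 6.1.** *Let $\mathbf u$ and $K$ be as in Theorem* 5.4*. There is $r_0>0$, depending on $\mathbf u$ and $K$, such that the following hold with $c,C$ depending only on $d$.*

(i) (Non-degeneracy) *For $x\in K\cap\overline W$ and $0<r\le r_0$,*

$$
|W\cap B(x,r)|\ge cr^d,\qquad\sup_{B(x,r)}|\mathbf u|\ge c\sqrt\lambda\,r.
$$

(ii) (Finitely many channels) *Only finitely many components of $W$ meet $K$. For $x\in K$ and $0<r\le r_0$, at most $C$ components of $W\cap B(x,2r)$ meet $B(x,r)$.*

(iii) (Size of the wall) *The set $\partial W\cap K$ has upper Minkowski dimension at most $d-c$. In particular, $|\partial W\cap\Omega|=0$, and $S$ is the closure in $\Omega$ of its interior.*

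(iv) (State equation) *The function $\exp(c|p|/\sqrt\lambda)$ is integrable over $W\cap K$, so that $p\in L^2(W\cap K)$. Moreover,*

$$
\int_W\nabla\mathbf u\cdot\nabla\mathbf v=\int_Wp\operatorname{div}\mathbf v
$$

*for every $\mathbf v\in H_0^1(W)$ that vanishes outside a compact subset of $\Omega$.*

*Proof.* We apply Theorem 5.4 to a compact neighbourhood of $K$, and decrease $r_0$ if necessary. Each ball $B(x,r)$ as in (i) then contains a ball of radius $cr$ that lies in $W$. Together with (3), this proves (i).

Each component counted in (ii) contains a ball of radius $cr_0$ in the first case, and a ball of radius $cr$ in the second. Comparing volumes proves (ii).

The same interior balls show that, for some integer $n=n(d)$, every small cube near $K$ has at least one of its $n^d$ congruent subcubes disjoint from $\partial W$. After $j$ subdivisions at most $(n^d-1)^j$ subcubes meet $\partial W$, which gives the bound on the dimension. Every ball centred in $S$ meets $S$ in positive measure. Since $\partial W\cap\Omega$ is a null set, such a ball meets the interior of $S$. This proves (iii).

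Finally, (iii) gives $|K\cap\{0<\delta<t\}|=O(t^c)$ as $t\to0$. With Theorem 5.4(ii), this yields the exponential integrability. The identity in (iv) follows by approximation with fields in $C_c^\infty(W)$ supported in a fixed compact subset of $\Omega$. □

By Lemma 2.4 and part (i), the blow-ups $\mathbf u(x_0+rx)/r$ at any point $x_0\in\partial W\cap\Omega$ have subsequential limits as $r\to0$, and none of these limits is zero.

Proposition 2.3 also answers, for zero body force and $\mathbf g\ne0$, the question raised after Theorem 6.3 in [Ev]. The volume constraint is active at every optimal solution, so the additional hypothesis made there for the strong convergence of the approximating designs always holds in this case.

## 7. Conclusions and Further Research

For power minimization without body forces, the unrestricted zero–one problem has solutions with controlled geometry in the interior of the control volume. Channels may be arbitrarily thin from one problem to another. Within one optimal design, however, on each compact subset all sufficiently narrow channels widen at a universal rate, and the pressure is integrable up to the wall.

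We have not proved that the wall is smooth or has finite area, nor that the solid has locally finitely many components. Since non-trivial blow-ups are now available at every interior point of the wall, their classification is the natural next step. The behaviour near $\partial\Omega$, where the boundary data can force infinitely many channels, and the extension to flows with body forces or inertia are also left open here.
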